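\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pp}{\mathbf{P}^{\bot}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\tth}{\boldsymbol{\theta}}
\newcommand{\ngl}{\tilde{o}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}
\title{\LARGE Spatially Coupled Blind Orthogonal Least Squares Attains the\\
Information-Theoretic Limit of Compressive Spectrum Sensing}
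\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive spectrum sensing (CSS) must locate $K$ occupied channels among $N$ from $M\ll N$ noisy samples, usually without knowing $K$ or the noise variance. Lu, Xu, Wang and Tian gave a blind stopping rule for orthogonal least squares (OLS), with a guarantee that needs $K=O(\sqrt{M/\log N})$ on Gaussian matrices and a lower bound on the smallest component signal-to-noise ratio $\SNR_{\min}$. In this paper, we replace these conditions by the asymptotically optimal one. We apply the rule to a blockwise whitened residual, use a spatially coupled matrix whose law depends only on $M$ and $N$, and prune the selected set. Let $N/M\to\infty$, $M/\log N\to\infty$ and $K\log(N/K)=O(M)$. The resulting blind polynomial-time algorithm recovers the support exactly once $\SNR_{\min}$ exceeds
\[
\max\Big\{\frac{(N/K)^{2K/M}-1}{K},\ \frac{(\sqrt{2\log N}+\sqrt{2\log K})^2}{M}\Big\}
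\]
by an arbitrarily small fixed percentage. Below this level, no decoder succeeds with any normalized matrix of vanishing coherence, even if it knows the sparsity, the magnitudes and the noise variance. More generally, the same algorithm attains the optimal number of measurements for every profile of magnitudes.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} secondary user in a cognitive radio network has to find every occupied channel of a wide band before it transmits. Compressive spectrum sensing (CSS) does this from sub-Nyquist samples, and greedy methods such as orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) keep its cost low. Their usual stopping rules need the sparsity $K$ or the noise variance, which a receiver rarely knows.

Blind rules avoid this need. One can stop when $\|\D^T\rr\|_\infty/\|\rr\|_2$ is small, where $\D$ is the $M\times N$ measurement matrix and $\rr$ is the residual. This rule was studied for OMP in \cite{FR,Joseph,Chen}, and residual ratios give an alternative \cite{KK}. Lu, Xu, Wang and Tian \cite[Theorem 1]{Lu} analyzed it for OLS. They bound $K$ through the coherence, which for Gaussian matrices means $K=O(\sqrt{M/\log N})$. They also need the smallest component signal-to-noise ratio $\SNR_{\min}$ to be at least about $8\log(KN)/M$. For Gaussian matrices, Fletcher and Rangan \cite{FR} showed that $2K\log(N-K)$ measurements suffice for OMP when the SNR diverges, and Joseph \cite{Joseph} obtained the order $(K+1/\SNR_{\min})\log N$. The adaptive selector of Ndaoud and Tsybakov \cite{NT} reduces $K\log N$ to $K\log(N/K)$, up to constants.

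These guarantees stay away from the information-theoretic limit. For equal magnitudes and very sparse signals, exhaustive search needs only about $2K\log(N/K)/\log(1+K\,\SNR_{\min})$ measurements. This is an instance of the multiple-access bound of Jin, Kim and Rao \cite{JKR}; see also \cite{SC,RXZ}. With i.i.d.\ Gaussian matrices there is evidence of a computational gap \cite{GZ}, and message passing remains suboptimal at sublinear sparsity \cite{Tak1,Tak2}.

Spatial coupling has closed such gaps in neighboring problems. It does so for compressed sensing at linear sparsity with a known signal distribution \cite{Krz,DJM}, for group testing \cite{CO}, and for sparse superposition codes \cite{BK,RHV}. The last of these is closest to our work. There, each section contains one nonzero entry of known value, and the guarantee is a vanishing fraction of section errors. To our knowledge, no polynomial-time method was known to reach the limit for exact support recovery with unknown magnitudes, even given $K$ and the noise variance.

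This paper shows that a blind OLS algorithm reaches it. We combine the stopping rule of \cite{Lu} with a coupled matrix and with weights read from the residual. We then determine, for every profile of magnitudes, the number of measurements that the algorithm needs, and we prove a matching converse for arbitrary decoders. The analysis uses no state evolution. It counts false selections by a leave-one-out argument, and shows that the stopping rule cannot hold while an occupied channel is undetected. Without coupling, the greedy iteration is exactly that of \cite{Lu}, and our theorem asymptotically improves their condition in that case too.

Section II gives the notation and the model. Section III states the rule, the results and the algorithm. Section IV compares the thresholds, and Section V concludes. The proofs are in the appendices.

\section{Preliminaries}
\subsection{Notations}
The columns of $\D$ are $\dd_j$ and have unit norm. Its coherence is $\mu=\max_{i\ne j}|\dd_i^T\dd_j|$. The submatrix on an index set $U$ is $\D_U$, its pseudoinverse is $\D_U^\dag$, and $\Pp_U=\I-\D_U\D_U^\dag$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Logarithms are natural. Limits are taken along arbitrary sequences of problems with
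\begin{equation}\label{regime}
\Lambda=\min\{\log(N/M),\ M/\log N\}\to\infty .
\end{equation}
The symbol $\ngl$ stands for a deterministic nonnegative quantity that is $O(\Lambda^{-c})$ for some $c>0$. It may change between occurrences, but it is uniform over the sets and indices under discussion.

\subsection{System Model}
As in \cite{Lu}, the receiver observes
\[
\yy=\D\xx+\eps,\qquad \eps\sim\mathcal N(\mathbf 0,\sigma^2\I_M),
\]
where the spectrum $\xx$ has support $S$ of size $K\ge1$, and $\eps$ is independent of $\D$. For a sparsifying basis $\boldsymbol\Psi$, the sampling matrix is $\D\boldsymbol\Psi^{-1}$. The component SNRs are $x_i^2/(M\sigma^2)$, $i\in S$. We list them as $\SNR_{\min}=p_1\le\dots\le p_K$ and put $E_k=p_1+\dots+p_k$, with $E_0=0$. The support returned by our algorithm is unchanged when $\yy$ is rescaled, so the analysis assumes $M\sigma^2=1$. Define
\begin{equation}\label{Mstar}
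\kappa=\max_{1\le k\le K}\frac{k}{\log(1+E_k)},\qquad
M_1=2\kappa\log\frac NK,\qquad
M_2=\max_{1\le k\le K}\frac{(\sqrt{2\log N}+\sqrt{2\log k})^2}{p_k},
\end{equation}
and $M^*=\max\{M_1,M_2\}$.

We use a band matrix of the type in \cite{RHV}. Given a width $W$, let $L=W^2$ and $B=L+W-1$. Split the rows into $B$ blocks of size $m=M/B$. For simplicity $B$ divides $M$; otherwise fewer than $B$ rows are left unused. A subscript $b$ on $\rr$, $\eps$ or $\dd_j$ denotes the $b$-th row block. Let $J_c=\{c,\dots,c+W-1\}$. Independently for each column $j$:
\begin{itemize}
\item draw a label $c_j$ uniformly from $\{1,\dots,L\}$;
\item for $b\in J_{c_j}$, draw $\dd_{j,b}$ independently and uniformly from the sphere of radius $W^{-1/2}$ in $\mathbb R^m$, and set the other blocks to zero.
\end{itemize}
The \emph{coupled} matrix has $W=\lceil\log\Lambda\rceil$. The choice $W=1$ gives the column-normalized Gaussian matrix. In both cases, $\ngl$ multiplied by a fixed power of $W$ or $B$ is again $\ngl$.

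\section{Proposed Compressive Spectrum Sensing Algorithm}
The first row blocks of a coupled matrix carry little interference, so the atoms that meet them are detected easily. Removing these atoms cleans the next blocks. To exploit this, the algorithm must give more weight to clean blocks, and it can recognize them from the residual alone.

\subsection{Blind Stopping Rule and Theoretical Analysis}
For a selected set $U$ with residual $\rr=\Pp_U\yy\neq\mathbf 0$, define
\begin{equation}\label{weights}
V=\max_b B\|\rr_b\|^2,\qquad v_b=\max\Big\{B\|\rr_b\|^2,\frac{V}{\sqrt W}\Big\},\qquad u_c=\frac1W\sum_{b\in J_c}\frac1{v_b}.
\end{equation}
Let $\Om$ be the diagonal matrix equal to $1/v_b$ on block $b$, so that $\dd_j^T\Om\dd_j=u_{c_j}$. The stopping rule is
\begin{equation}\label{rule}
Z:=\max_{j\notin U}Z_j<\mathcal Q,\qquad Z_j=\frac{|\dd_j^T\Om\rr|}{\sqrt{u_{c_j}}},\qquad \mathcal Q=(1+\eta)\sqrt{\frac{2\lambda}{M}}.
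\end{equation}
Here $\eta\in(0,1)$ is a fixed slack and $\log(N/M)\le\lambda\le\log N$. While \eqref{rule} fails, we add the index $j\notin U$ that maximizes $Z_j/\|\Pp_U\dd_j\|$. For $W=1$ we have $Z=\|\D^T\rr\|_\infty/\|\rr\|$, and this is the ordinary OLS selection.

Throughout the analysis of the algorithm we assume \eqref{regime} and $K\lambda=O(M)$, so that $K\mathcal Q^2=O(1)$. Put
\[
f=\lfloor Ne^{-(1+\eta)\lambda}\rfloor+1,
\]
and call $U$ \emph{admissible} if $|U\setminus S|\le f$. The first two lemmas describe the residuals of all admissible sets at once.

\begin{lemma}\label{lem1}
There is an event $\mathcal E$ with $\Prob(\mathcal E)\to1$ on which the following holds for all admissible $U$ and all $b$. The $b$-th row block of $\X=[\D_{S\cup U},\eps]$ satisfies $\|\X_b^T\X_b-\Ga_b\|\le\ngl$. Here $\Ga_b$ is diagonal, with entry $\mathbf 1\{b\in J_{c_j}\}/W$ for column $j$ and entry $1/B$ for the noise. In particular, $\|\X^T\X-\I\|\le\ngl$.
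\end{lemma}

\begin{lemma}\label{lem2}
On $\mathcal E$, let $U$ be admissible, $T=S\setminus U$ and $\nu^2=1+\|\xx_T\|^2$. Then
\begin{gather}
\|\rr-\D_T\xx_T-\eps\|\le\ngl\,\nu,\qquad \big|\|\rr\|-\nu\big|\le\ngl\,\nu,\label{res1}\\
\Big|B\|\rr_b\|^2-1-\frac BW\sum_{i\in T:\,b\in J_{c_i}}x_i^2\Big|\le\ngl\,\nu^2,\label{res2}\\
\sum_{i\in T:\ x_i^2u_{c_i}>q}x_i^2\le\ngl\,\nu^2\qquad\text{for every }q\ge(1+\eta/2)^2Z^2.\label{res3}
\end{gather}
Moreover, there is $\delta=\ngl$ such that $\|\Pp_U\dd_j\|\ge1-\delta$ whenever $j\notin U$ and $U\cup\{j\}$ is admissible.
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix \ref{appA}.
\end{IEEEproof}

When the algorithm stops, \eqref{res2} and \eqref{res3} bound each $v_b$ in terms of its neighbors. The next lemma turns these bounds into one scalar inequality. It is deterministic, and it is the source of the logarithm in $\kappa$. Its proof adapts the potential argument for threshold saturation \cite{DJM,Yedla} to inequalities with a discontinuous response.

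\begin{lemma}\label{lem3}
Let $q,s,\alpha>0$ and $G(u)=\sum_{h=1}^Kp_h\mathbf 1\{p_hu\le q\}$. Suppose that positive numbers $v_1,\dots,v_B$, with $u_c$ as in \eqref{weights}, satisfy
\begin{equation}\label{sub}
v_b\le s+\frac\alpha W\sum_{1\le c\le L:\ b\in J_c}G(u_c)\qquad(1\le b\le B).
\end{equation}
Let $A=\max\{s,v_1,\dots,v_B\}$ and $k=|\{h:p_h\le qA\}|$. Then
\begin{equation}\label{pot}
\log\frac As-1+\frac{s+\alpha E_k}{A}\le\alpha kq+\frac{\alpha E_k}{sW}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

We can now state the recovery condition. The pruning stage in part (b) is specified in Algorithm \ref{alg}.

\begin{theorem}\label{main}
Fix $\eta\in(0,1)$. Assume \eqref{regime}, $\log(N/M)\le\lambda\le\log N$ and $K\lambda=O(M)$. Let $\D$ be the coupled matrix, and let $\xx$ be any deterministic $K$-sparse vector with
\begin{equation}\label{cond}
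M\ge(1+\eta)^4\max\{2\kappa\lambda,\ M_2\}.
\end{equation}
Then, with probability tending to one over $\D$ and $\eps$:
\begin{itemize}
\item[(a)] rule \eqref{rule} stops at a set $U\supseteq S$ with $|U\setminus S|\le Ne^{-(1+\eta)\lambda}$;
\item[(b)] the pruning stage returns exactly $S$.
\end{itemize}
In particular, for $\lambda=\log(N/M)$ it suffices that $M\ge(1+\eta)^4M^*$. For $\lambda=\log N$, the rule stops at $U=S$ after exactly $K$ iterations.

For $W=1$, (a) and (b) hold with $\kappa$ in \eqref{cond} replaced by $\kappa_1=\max_k(1+E_k)/p_k\le K+1/\SNR_{\min}$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

There is no restriction on the dynamic range of $\xx$. Since the theorem holds along every sequence, it is uniform in $\xx$. That is, for any target $\Prob_{\min}<1$ and any $C$, the success probability exceeds $\Prob_{\min}$ whenever \eqref{cond} holds, $K\lambda\le CM$ and $\Lambda\ge\Lambda_0(\eta,C,\Prob_{\min})$.

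The next theorem shows that $M^*$ cannot be lowered. The form of $M_1$ is known from \cite{JKR,SC}, and that of $M_2$ from variable selection \cite{JJ,BNST}. We prove the version that we need, which covers general matrices and every profile.

\begin{theorem}\label{conv}
Fix $\eta\in(0,1)$ and let $K/N\to0$. Give $\xx$ the component SNRs $p_1,\dots,p_K$, uniformly random distinct positions, and independent uniform signs. Let $\D$ be any deterministic matrix with unit columns. Let $\widehat S$ be any estimator, which may use $K$, $\sigma$ and $p_1,\dots,p_K$.
\begin{itemize}
\item[(a)] If $M\le(1-\eta)M^*$ and $\mu\to0$, then $\Prob(\widehat S=S)\to0$.
\item[(b)] If $M\le(1-\eta)M_1$, then $\limsup\Prob(\widehat S=S)\le1/(1+\eta/2)$, whatever the coherence.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appD}.
\end{IEEEproof}

Random matrices are covered by conditioning. Both matrices of Section II have $\mu\le\sqrt{6B\log N/M}\to0$ with probability tending to one, by \eqref{cap} below and a union bound. In the parameters of \cite[Theorem 1]{Lu}, the two theorems read as follows.

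\begin{corollary}\label{cor}
Assume \eqref{regime} and $K\log(N/K)\le CM$. Fix $\gamma\in(0,1)$, and let
\[
\varphi_1^*=\frac{(N/K)^{2K/M}-1}{K},\qquad\varphi_2^*=\frac{(\sqrt{2\log N}+\sqrt{2\log K})^2}{M}.
\]
If $\SNR_{\min}\ge(1+\gamma)\max\{\varphi_1^*,\varphi_2^*\}$, then Algorithm \ref{alg} with the coupled matrix, $\lambda=\log(N/M)$ and small enough $\eta=\eta(\gamma,C)$ recovers $S$ with probability tending to one. If all magnitudes are equal and $\SNR_{\min}\le(1-\gamma)\max\{\varphi_1^*,\varphi_2^*\}$, then in the setting of Theorem \ref{conv} with $\mu\to0$, every estimator fails with probability tending to one.
\end{corollary}
\begin{IEEEproof}
We have $E_k\ge kp_1$, and $k/\log(1+kp_1)$ increases with $k$. Hence $M_1/M\le\varrho/\log(1+Kp_1)$ with $\varrho=2K\log(N/K)/M\le2C$, and $M_2/M\le\varphi_2^*/p_1$. Both are equalities for equal magnitudes. Also $K\varphi_1^*=e^\varrho-1$, and $e^{cz}-1\le ce^{(c-1)z}(e^z-1)$ for $c\ge1$ and $z\ge0$. Choose $c>1$ with $ce^{2C(c-1)}\le1+\gamma$. Taking $z=\varrho$ gives $M\ge cM^*$ in the first case. Taking $z=\varrho/c$ gives $M\le M^*/c$ in the second. Now apply Theorems \ref{main} and \ref{conv}.
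\end{IEEEproof}

\subsection{Spatially Coupled B-OLS-CSS Algorithm}
Lu et al.\ \cite{Lu} suggested lowering the stopping threshold so that OLS runs beyond $K$ iterations. Theorem \ref{main}(a) quantifies the effect: for $\lambda=\log(N/M)$, at most $M(M/N)^\eta$ idle channels are selected. Algorithm \ref{alg} removes them by iterative hard thresholding \cite{BD} inside the selected set. The map $H_\tau$ sets entries of magnitude below $\tau$ to zero. Ties go to the smallest index, columns with $\Pp_U\dd_j=\mathbf 0$ are ignored, and the loop ends if $\rr=\mathbf 0$ or no column remains. With recursive projections, the cost is $O(M^2N)$.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Spatially coupled B-OLS-CSS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\D$ with its block structure, $\yy$, $\eta$ and $\lambda$ (by default $\lambda=\log(N/M)$).
\STATE Set $U=\emptyset$ and $\rr=\yy$, and compute the $Z_j$ from \eqref{weights} and \eqref{rule}.
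\WHILE{$\max_{j\notin U}Z_j\ge\mathcal Q$}
\STATE Add $\arg\max_{j\notin U}Z_j/\|\Pp_U\dd_j\|$ to $U$.
\STATE Set $\rr=\Pp_U\yy$ and recompute the $Z_j$.
\ENDWHILE
\STATE Set $\tau=(1+\eta)\sqrt{2\log N/M}\,\|\rr\|$ and $\zz=\D_U^\dag\yy$.
\STATE Repeat $\lceil\log_2M\rceil$ times: $\zz\leftarrow H_\tau\big(\zz+\D_U^T(\yy-\D_U\zz)\big)$.
\STATE \textbf{return} $\widehat S=\mathrm{supp}(\zz)$ and the coefficients $\D_{\widehat S}^\dag\yy$.
\end{algorithmic}
\end{algorithm}

\section{Comparison of Thresholds}
\subsection{Comparison with the Original Condition}
Theorem 1 of \cite{Lu} is phrased through $\mu$, and its proof uses singular value bounds for Gaussian matrices. We therefore compare on that ensemble, in the regime \eqref{regime}. The requirement $(K-1)\mu<1$ forces $K=O(\sqrt{M/\log N})$, whereas Theorem \ref{main} allows $K$ of order $M/\log(N/M)$.

In the notation of \cite{Lu}, the required SNR is at least $\varphi_1\ge4\omega^2\mu^2\theta^2/M$, and $\mathcal P(\omega)>0$ forces $\omega^2\mu^2\theta^2\ge(2-o(1))\log(KN)$. Hence $\varphi_1\ge(8-o(1))\log(KN)/M$. In that sparsity range $K\log N=o(M)$, so our threshold is $(1+o(1))\varphi_2^*$, and $\varphi_2^*\le4\log(KN)/M$. The gain is asymptotically at least $3$ dB, and at least $6$ dB when $K=N^{o(1)}$. It holds already for $W=1$ and $\lambda=\log N$, that is, for the matrix and the iteration of \cite{Lu} without pruning.

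\subsection{Gain from Coupling}
Table \ref{tab} evaluates the bounds of Theorem \ref{main} as $\eta\to0$, for equal magnitudes and $K=\sqrt N$. The entries are values of the formulas and not simulation results. The theorem of \cite{Lu} does not apply here, and the bound of \cite{FR} is $2$ in these units at diverging SNR. Coupling divides the first term of \eqref{cond} by $\kappa_1/\kappa=(1+1/E_K)\log(1+E_K)$, which grows without bound with the total SNR $E_K$.

\begin{table}[h]
\centering
\caption{Asymptotic values of $M/(K\log N)$ for exact recovery}\label{tab}
\begin{tabular}{lcccc}
\toprule
Total SNR $E_K$ & 0 dB & 10 dB & 20 dB & 30 dB\\
\midrule
Sufficient: $W=1$, $\lambda=\log N$ & 5.83 & 2.20 & 2.02 & 2.00\\
Sufficient: $W=1$, $\lambda=\log(N/M)$ & 5.83 & 1.10 & 1.01 & 1.00\\
Sufficient: coupled, $\lambda=\log(N/M)$ & 5.83 & 0.58 & 0.22 & 0.14\\
Necessary for any decoder (Theorem \ref{conv}) & 5.83 & 0.58 & 0.22 & 0.14\\
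\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
With a coupled matrix, blockwise weights and pruning, blind OLS recovers the exact support from $M^*$ measurements, up to an arbitrarily small relative slack. No decoder does better with any normalized matrix of vanishing coherence. Thus, to first order, neither blindness nor polynomial running time costs measurements. The results are asymptotic, and the error terms in our proofs decay slowly, so we make no claim about practical block lengths. We also do not claim that $M^*$ is attainable in polynomial time with i.i.d.\ matrices.

\appendices
\section{Proofs of Lemmas \ref{lem1} and \ref{lem2}}\label{appA}
We use two standard facts. First, the singular values of an $m\times n$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries, $n\le m$, are within $\sqrt{n/m}+z$ of $1$ with probability at least $1-2e^{-mz^2/2}$ \cite[Theorem II.13]{DS}. Second, let $\tth$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, and let $\mathbf a$ be a unit vector. The even moments of $\tth^T\mathbf a$ are at most those of $\mathcal N(0,1)$. Therefore
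\begin{equation}\label{cap}
\Prob(|\tth^T\mathbf a|\ge z)\le2e^{-z^2/2},\qquad\mathbb Ee^{t(\tth^T\mathbf a)^2}\le(1-2t)^{-1/2}\quad(0\le t<1/2).
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
Let $\lambda_0=\log(N/M)$ and $H=f\log(eN/f)$. We have $f\le1+Me^{-\eta\lambda_0}$, and $z\log(eN/z)$ is increasing and subadditive on $[0,N]$. Thus
\[
H\le\log(eN)+Me^{-\eta\lambda_0}(1+2\lambda_0)=\ngl\,M.
\]
Also $K/M=O(1/\Lambda)$. Hence $\beta=\sqrt{(K+f+1)/m}+2\sqrt{H/m}$ is $\ngl$.

Condition on the labels. For each $b$, generate the blocks $\dd_{j,b}$ by normalizing independent $\mathcal N(\mathbf 0,\I/m)$ vectors and multiplying them by $W^{-1/2}$ or $0$. The vector $\sqrt B\eps_b$ is also $\mathcal N(\mathbf 0,\I/m)$. There are at most $e^H$ sets $F\subseteq S^c$ of size $f$. Except with probability $2Be^{H-2H}\to0$, for all $b$ and $F$, the Gaussian matrix formed by the vectors for $S\cup F$ and the noise has singular values in $[1-\beta,1+\beta]$. Its column norms lie in the same interval. So $\X_b=\mathbf Y_b\Ga_b^{1/2}$ with $\|\mathbf Y_b^T\mathbf Y_b-\I\|=O(\beta)$, which gives the first claim. The second follows from $\sum_b\Ga_b=\I$.
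\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem2}]
Order the columns as $\X=[\D_U,\D_T,\eps]$. Then $\rr=\X\zz$ with $\zz=(\zz_U;\xx_T;1)$ and $\zz_U=-\D_U^\dag(\D_T\xx_T+\eps)$. Since $\|\X^T\X-\I\|\le\ngl$, we have $\|\zz_U\|\le\ngl\,\nu$, and \eqref{res1} follows. The bound on $\|\Pp_U\dd_j\|$ holds because this norm is at least the smallest singular value of $\D_{U\cup\{j\}}$. Replacing $\X_b^T\X_b$ by $\Ga_b$ in $\|\rr_b\|^2=\zz^T\X_b^T\X_b\zz$ gives \eqref{res2}.

By \eqref{weights},
\begin{equation}\label{vrange}
\|\rr\|^2\le V\le B\|\rr\|^2,\qquad\|\rr\|^2/\sqrt W\le v_b\le V,\qquad u_c\ge1/V.
\end{equation}
The vector $\X^T\Om\rr=\sum_b\X_b^T\X_b\zz/v_b$ is therefore within $\ngl/\nu$ of $\sum_b\Ga_b\zz/v_b$, whose entry at $i\in T$ is $u_{c_i}x_i$. Dividing that entry by $u_{c_i}$ and using \eqref{vrange} again, we obtain
\[
\sum_{i\in T}\big(\dd_i^T\Om\rr/u_{c_i}-x_i\big)^2\le\ngl\,\nu^2 .
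\]
If $x_i^2u_{c_i}>q$, then $|\dd_i^T\Om\rr|/u_{c_i}\le Z/\sqrt{u_{c_i}}\le|x_i|/(1+\eta/2)$. The $i$-th term is then at least $\eta^2x_i^2/9$, which proves \eqref{res3}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem3}}\label{appB}
\begin{IEEEproof}
For all integers $b$ and $c$, define
\[
A_b=\max\big(\{s\}\cup\{v_{b'}:1\le b'\le\min(b,B)\}\big),\qquad w_b=\frac1{A_b},\qquad\bar u_c=\frac1W\sum_{b=c}^{c+W-1}w_b .
\]
Both $w_b$ and $\bar u_c$ are nonincreasing, and they pass from $1/s$ to $1/A$ in finitely many steps. For $1\le c\le L$ we have $\bar u_c\le u_c$. Since $G$ is nonnegative and nonincreasing, \eqref{sub} bounds $v_b$ by $s+(\alpha/W)\sum_{c=b-W+1}^bG(\bar u_c)$. This bound is at least $s$ and is nondecreasing in $b$. Hence
\[
A_b-s\le\frac\alpha W\sum_{c=b-W+1}^{b}G(\bar u_c)\qquad\text{for all }b.
\]
Multiplying by $w_{b-1}-w_b\ge0$ and summing over $b$ gives
\begin{equation}\label{summed}
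\sum_b(A_b-s)(w_{b-1}-w_b)\le\alpha\sum_cG(\bar u_c)(\bar u_{c-1}-\bar u_c).
\end{equation}
On $[w_b,w_{b-1}]$ we have $1/w\le A_b$. So the left side is at least
\[
\int_{1/A}^{1/s}(1/w-s)\,dw=\log(A/s)-1+s/A .
\]
The sum on the right is a Riemann sum of the monotone function $G$ on $[1/A,1/s]$. Its mesh is at most $1/(sW)$, because $\bar u_{c-1}-\bar u_c=(w_{c-1}-w_{c+W-1})/W$. The variation of $G$ on this interval is at most $G(1/A)=E_k$. The sum is therefore at most
\[
\int_{1/A}^\infty G(u)\,du+\frac{E_k}{sW}=kq-\frac{E_k}A+\frac{E_k}{sW}.
\]
Substituting both estimates in \eqref{summed} proves \eqref{pot}.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}\label{appC}
We show in turn that few idle atoms are selected, that little signal energy remains at stopping, that no active atom is missed, and that pruning succeeds. All estimates are for large $\Lambda$.

The \emph{path without $j$} is obtained by running the selection step on the same $\yy$, with column $j$ deleted and rule \eqref{rule} ignored. It agrees with the actual run until that run selects $j$ or stops. Auxiliary runs of this kind go back to \cite{TG}, and the orthogonal increments of the residuals were exploited in \cite{FR}. Those papers delete all idle columns at once. Deleting one at a time allows us to count false selections.

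\subsection{Few False Selections}
Let $g(z)=1+\sum_{i\in S:|x_i|\le z}x_i^2$. On $\mathcal E$, apply \eqref{res3} with $q=4Z^2$, together with \eqref{res1} and \eqref{vrange}. For every admissible set this gives
\begin{equation}\label{scale}
\tfrac12\le\|\rr\|^2\le2g\big(2\sqrt B\,Z\|\rr\|\big).
\end{equation}
For integers $a\ge0$ and $n$, put $Q_a=2^a\mathcal Q$, $t_a=\sqrt MQ_a$ and $R_n=e^{n/\lambda}$. Call $(a,n)$ \emph{feasible} if
\[
\tfrac12\le R_n^2\le4g(4\sqrt BQ_aR_n).
\]
This is a deterministic property. By \eqref{scale}, it holds whenever an admissible set has $Q_a\le Z<2Q_a$ and $R_{n-1}<\|\rr\|\le R_n$ on $\mathcal E$. For fixed $a$, we sum one geometric series for each term of $g$ and find that the number of feasible $n$ is at most
\begin{equation}\label{count}
\sum_{n:R_n^2\ge1/2}\frac{4g(4\sqrt BQ_aR_n)}{R_n^2}\le\frac{4(2+16BKQ_a^2)}{1-e^{-2/\lambda}}=O(\lambda B4^a).
\end{equation}
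This bound does not depend on the dynamic range of $\xx$.

Fix $j\notin S$. Condition on $c_j$ and on the path without $j$, which is independent of column $j$. The vectors $\tth_b=\sqrt{mW}\dd_{j,b}$, $b\in J_{c_j}$, are independent and uniform on the sphere of radius $\sqrt m$. By the Cauchy--Schwarz inequality, at any residual $\rr$,
\begin{equation}\label{CS}
MZ_j^2\le\sum_{b\in J_{c_j}}\frac{B(\tth_b^T\rr_b)^2}{v_b}.
\end{equation}
Let $\mathcal R_n$ be the set of residuals on this path with norm in $(R_{n-1},R_n]$. If it is nonempty, let $\rr^\circ$ be its first element. The projections are nested, so
\[
\|\rr-\rr'\|^2=\big|\|\rr\|^2-\|\rr'\|^2\big|\le2R_n^2/\lambda\qquad(\rr,\rr'\in\mathcal R_n).
\]
This has two consequences. First, $\sqrt{v_b}$ is a $\sqrt B$-Lipschitz function of $\rr$, so \eqref{vrange} gives $v_b(\rr)\ge(1-\ngl)v_b(\rr^\circ)\ge(1-\ngl)B\|\rr_b^\circ\|^2$ on $\mathcal R_n$. Second, $\mathcal R_n$ is covered by at most $1+2R_n^2/(\lambda z^2)$ balls of radius $z$, so its entropy integral is $O(R_n/\sqrt\lambda)$.

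Dudley's inequality \cite[Theorem 8.1.6]{Ver} bounds the oscillation of a process with sub-Gaussian increments by an absolute constant times the sum of the entropy integral and $t$ times the diameter, except with probability $2e^{-t^2}$. By \eqref{cap} it applies to $\rr\mapsto\tth_b^T\rr_b$. Thus, except with probability $2We^{-t_a^2}$,
\[
\max_{b\in J_{c_j}}\max_{\rr\in\mathcal R_n}|\tth_b^T(\rr_b-\rr_b^\circ)|=O(t_aR_n/\sqrt\lambda).
\]
Inserting this in \eqref{CS} and using the triangle inequality yields
\[
\max_{\rr\in\mathcal R_n}\sqrt MZ_j\le(1+\ngl)\chi+\ngl\,t_a,\qquad\chi^2=\sum_{b\in J_{c_j}}\frac{(\tth_b^T\rr_b^\circ)^2}{\|\rr_b^\circ\|^2},
\]
where terms with $\rr_b^\circ=\mathbf 0$ are omitted. By \eqref{cap} with $1-2t=1/\lambda$, we have $\Prob(\chi\ge z)\le\lambda^{W/2}e^{-(1-1/\lambda)z^2/2}$. Since $W\log\lambda=o(\lambda)$, it follows that, uniformly in $a$ and $n$,
\begin{equation}\label{cell}
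\Prob\Big(\max_{\rr\in\mathcal R_n}Z_j\ge(1-\delta)Q_a\Big)\le\exp\big(-(1-o(1))4^a(1+\eta)^2\lambda\big).
\end{equation}
Let $\mathcal A_j$ be the union of these events over all feasible pairs. By \eqref{count} and \eqref{cell}, $\Prob(\mathcal A_j)\le e^{-((1+\eta)^2-o(1))\lambda}$.

Suppose that $\mathcal E$ holds and that $j$ is among the first $f$ idle atoms selected by the actual run. At that step $U\cup\{j\}$ is admissible and $Z\ge\mathcal Q$. The selection rule gives $Z_j\ge\|\Pp_U\dd_j\|Z\ge(1-\delta)Z$, and the residual lies on the path without $j$. Hence $\mathcal A_j$ occurs. By Markov's inequality, the probability that $\mathcal E$ holds and $f$ idle atoms are selected is at most
\[
Nf^{-1}e^{-((1+\eta)^2-o(1))\lambda}\le e^{-(\eta-o(1))\lambda}\to0.
\]
From now on we work on the event that $\mathcal E$ holds and at most $f-1$ idle atoms are selected. Every set visited is then admissible, even after one more index is added. Its residual is nonzero, so the run ends by rule \eqref{rule}.

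\subsection{Little Energy Remains}
Consider the final set $U$, and let $T=S\setminus U$ and $q=(1+\eta/2)^2\mathcal Q^2$. Then \eqref{res3} applies, $Kq=O(1)$ and $q=O(1/\Lambda)$. By \eqref{cond},
\begin{equation}\label{margin}
\kappa q\le\vartheta:=\Big(\frac{1+\eta/2}{1+\eta}\Big)^2<1,
\end{equation}
with $\kappa_1$ in place of $\kappa$ when $W=1$. We claim that $p_1>qV$.

For $W=1$, let $k=|\{h:p_h\le qV\}|$. If $k\ge1$, then \eqref{res1} and \eqref{res3} give $(1-\ngl)V\le1+E_k\le\kappa_1p_k\le\vartheta V$, which is impossible.

For the coupled matrix, order the active atoms by magnitude. Apply Kolmogorov's maximal inequality to each label and take a union bound. With probability at least $1-W^{-2}$, for all $c$ and $k$, the number of atoms with label $c$ among the $k$ weakest differs from $k/L$ by at most $\Delta=W\sqrt K$. Summation by parts then gives, for all $u>0$,
\[
\sum_{i\in S:\ c_i=c,\ x_i^2u\le q}x_i^2\le\frac{G(u)}L+\frac{2\Delta q}u .
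\]
Here $\Delta q=W\sqrt{Kq}\sqrt q=\ngl$. Combine this with \eqref{res2}, \eqref{res3}, $1/u_c\le V$ and $\nu^2\le2V$. With $\alpha=B/L=1+o(1)$, we get
\[
B\|\rr_b\|^2\le1+\ngl\,V+\frac\alpha W\sum_{c:\,b\in J_c}G(u_c).
\]
Since $v_b\le B\|\rr_b\|^2+V/\sqrt W$, condition \eqref{sub} holds with $s=1+2V/\sqrt W$. Let $A=\max\{s,V\}$ and $k$ be as in Lemma \ref{lem3}.

We use \eqref{pot} twice. First, $E_k\le KqA$ and $A/s\le\sqrt W$, so the right side of \eqref{pot} is $O(1)$. Hence $V\le A=O(s)=O(1+V/\sqrt W)$. As $W\to\infty$, this forces $V=O(1)$, $s=1+o(1)$ and $E_k=O(1)$. Second, apply $\log z\le z-1$ with $z=(s+\alpha E_k)/A$. Then \eqref{pot} gives
\[
\frac1s\log(1+E_k)\le\log\Big(1+\frac{\alpha E_k}s\Big)\le\alpha kq+\frac{\alpha E_k}{sW}\le(\vartheta+o(1))\log(1+E_k).
\]
The last step uses \eqref{margin}, and the fact that $E_k=O(\log(1+E_k))$ for bounded $E_k$. So $k=0$, which proves the claim.

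The claim and \eqref{vrange} show that $x_i^2u_{c_i}>q$ for every $i\in T$. By \eqref{res3}, $\|\xx_T\|^2\le\ngl\,(1+\|\xx_T\|^2)$. Hence there is a deterministic $\xi=\ngl$ with
\begin{equation}\label{small}
\|\xx_T\|\le\xi .
\end{equation}

\subsection{No Active Atom Is Missed}
Put $\ell=\sqrt{2\log N/M}$. If $i$ is the $k$-th weakest active atom, put $\ell_i=(\sqrt{2\log k}+(\log N)^{1/4})/\sqrt M$. Then
\begin{equation}\label{elli}
\sum_{i\in S}2e^{-M\ell_i^2/2}\le2(1+\log N)e^{-\sqrt{\log N}/2}\to0 .
\end{equation}
The condition $M\ge(1+\eta)^4M_2$ gives, uniformly in $i\in S$,
\begin{equation}\label{gap}
|x_i|\ge\ell,\qquad(1-\ngl)|x_i|-(1+\ngl)\ell_i\ge((1+\eta)^2-o(1))\ell .
\end{equation}

By \eqref{small}, only atoms with $|x_i|\le\xi$ can be missed. Fix such an $i$, condition on the labels, and set $\ee=\eps+x_i\dd_i$. On the path without $i$, consider the first set $U'$ with $\|\xx_{S\setminus U'}\|\le\xi$ and $Z_j<\mathcal Q$ for all $j\notin U'\cup\{i\}$. Let $\rr'$ be its residual, with $\rr'=\ee$ if there is no such set. Then $\rr'$ is a function of $\ee$ and the columns other than $i$.

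For $b\in J_{c_i}$, let $\mathbf w_b$ be the component of $\dd_{i,b}$ orthogonal to $\ee_b$. The pairs $(\dd_{i,b},\eps_b)$ are independent, and each is invariant in law under a common rotation. So, given $\ee$ and the other columns, $\mathbf w_b$ is spherically symmetric in $\ee_b^\bot$ and has norm at most one. We apply \eqref{cap} in dimension $m-1$, the Gaussian tail bound and \eqref{elli}, before restricting to the events of the previous parts. With probability $1-o(1)$, for all such $i$ and $b$,
\begin{equation}\label{loo}
|\mathbf w_b^T(\rr_b'-\ee_b)|\le2\sqrt{\frac{\log N}{m-1}}\,\|\rr'-\ee\|,\qquad|\dd_{i,b}^T\eps_b|\le2\ell,\qquad|\dd_i^T\eps|\le\ell_i .
\end{equation}
Indeed, each of the first two bounds fails with probability at most $2N^{-2}$, and there are at most $KW$ pairs $(i,b)$.

Suppose that all the preceding events hold and that $i$ is never selected. The actual run then follows the path without $i$, and its final set meets both conditions that define $U'$. So $U'$ exists and is visited by the run. By Lemma \ref{lem2}, at $U'$ we have $\|\rr'-\ee\|\le\ngl$ and $|v_b-1|\le\ngl$ for all $b$. Also $\|\ee_b\|\ge1/(2\sqrt B)$ by Lemma \ref{lem1}, and $|\dd_{i,b}^T\ee_b|\le3|x_i|$ by \eqref{gap} and \eqref{loo}. Therefore
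\[
|\dd_{i,b}^T(\rr_b'-\ee_b)|\le\frac{|\dd_{i,b}^T\ee_b|}{\|\ee_b\|}\|\rr'-\ee\|+|\mathbf w_b^T(\rr_b'-\ee_b)|\le\ngl\,|x_i| .
\]
Sum over $b$ with weights $1/v_b$, and use $\dd_i^T\ee=x_i+\dd_i^T\eps$. At $U'$ this gives
\[
Z_i\ge(1-\ngl)|x_i|-\ell_i\ge((1+\eta)^2-o(1))\ell\ge(1+\eta-o(1))\mathcal Q .
\]
The run thus does not stop at $U'$. Every other candidate has selection score below $\mathcal Q/(1-\delta)$, so the run selects $i$. This contradiction proves (a).

\subsection{Pruning}
Now $U\supseteq S$, so $\tau=(1+\eta+o(1))\ell$ by \eqref{res1}. Let $\xx^\circ$ be $\D_S^\dag\yy$ padded with zeros to $U$, and let $\mathbf a=\xx^\circ+\D_U^T\Pp_S\eps$. Given $\D$, the error $x_i^\circ-x_i$ for $i\in S$ is centered Gaussian with variance $[(\D_S^T\D_S)^{-1}]_{ii}/M$, and this variance is at most $(1+\ngl)/M$ on $\mathcal E$. For every $j\notin S$, the variable $\dd_j^T\Pp_S\eps$ is centered Gaussian with variance at most $1/M$. Use \eqref{elli}, \eqref{gap} and a union bound over all $j\notin S$. With probability $1-o(1)$, and with $\beta=\eta/5$,
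\[
|a_i|=|x_i^\circ|\ge(1+\beta)\tau\quad(i\in S),\qquad|a_j|\le(1+\eta/2)\ell\le(1-\beta)\tau\quad(j\in U\setminus S).
\]
It follows that, for every vector $\mathbf h$,
\begin{equation}\label{lip}
\|H_\tau(\mathbf a+\mathbf h)-\xx^\circ\|\le(1+1/\beta)\|\mathbf h\| .
\end{equation}
To see this, note that a coordinate kept or removed correctly has error at most $|h_j|$. A coordinate treated wrongly has $|h_j|\ge\beta\tau$ and error at most $\tau+|h_j|$.

One pruning round maps $\zz$ to $H_\tau(\mathbf a+(\I-\D_U^T\D_U)(\zz-\xx^\circ))$. By Lemma \ref{lem1} and \eqref{lip}, it at least halves the distance to $\xx^\circ$. The initial distance is
\[
\|(\D_U^T\D_U)^{-1}\D_U^T\Pp_S\eps\|\le2\sqrt f\,\tau\le\sqrt M\tau .
\]
After $\lceil\log_2M\rceil$ rounds it is below $\tau$. All nonzero entries of $\zz$ and $\xx^\circ$ have magnitude at least $\tau$, so their supports agree. This proves (b). The two special cases follow from $K\le M$ and from $Ne^{-(1+\eta)\log N}<1$. \hfill$\blacksquare$

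\section{Proof of Theorem \ref{conv}}\label{appD}
We may assume that $\widehat S$ is deterministic. By passing to subsequences, we may treat $M_1$ and $M_2$ separately.

\subsection{The Case $M\le(1-\eta)M_1$}
Let $k$ attain $\kappa$, and put $H=k\log(N/K)\to\infty$. Reveal the $K-k$ strongest entries of $\xx$ and subtract their contribution. The observation becomes $\zz+\eps$ with $\zz=\D_T\xx_T$, where $T$ is uniform over $\binom{N-K+k}{k}\ge e^H$ sets. Because the signs are random, $\|\zz\|^2$ has mean $E_k$ and variance at most $2\mu^2E_k^2$. Let $E=(1+\eta/2)E_k$. Then $\Prob(\|\zz\|^2>E)$ is at most $1/(1+\eta/2)$ in general, and it is $o(1)$ if $\mu\to0$. By concavity,
\[
\tfrac M2\log(1+E)\le(1+\eta/2)(1-\eta)H\le(1-\eta/2)H .
\]
The log-likelihood ratio of $\mathcal N(\zz,\I/M)$ to $\Prob_0=\mathcal N(\mathbf 0,(1+E)\I/M)$, evaluated at $\zz+\eps$, is
\[
\iota=\frac M2\log(1+E)+\frac{M(\|\zz\|^2+2\zz^T\eps-E\|\eps\|^2)}{2(1+E)} .
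\]
For fixed $\zz$ with $\|\zz\|^2\le E$, its mean is at most $(1-\eta/2)H$. Its variance is
\[
\frac{M(\|\zz\|^2+E^2/2)}{(1+E)^2}\le M\log(1+E)\le2H .
\]
So $\iota>(1-\eta/4)H$ with probability $O(1/H)$. On the other hand, the events $\{\widehat S=S\}$ are disjoint for different $T$, so their average $\Prob_0$-probability is at most $e^{-H}$. A change of measure gives $\Prob(\widehat S=S,\ \iota\le(1-\eta/4)H)\le e^{-\eta H/4}$. Hence $\Prob(\widehat S=S)\le\Prob(\|\zz\|^2>E)+o(1)$. This proves (b) and this case of (a).

\subsection{The Case $M\le(1-\eta)M_2$ with $\mu\to0$}
Let $k$ attain $M_2$. Put $\omega=\sqrt{1-\eta}$ and $\bar a=\omega(\sqrt{2\log N}+\sqrt{2\log k})$. For $h\le k$, let $i_h$ be the position of the $h$-th weakest entry, and let
\[
a_h=\sqrt{Mp_h}\le\bar a,\qquad\zeta_h=-\mathrm{sign}(x_{i_h})\sqrt M\,\dd_{i_h}^T\eps .
\]
Given $\xx$, the $\zeta_h$ are jointly Gaussian with unit variance and correlations at most $\mu$. By Slepian's inequality \cite[Theorem 7.2.1]{Ver}, their maximum stochastically dominates $\sqrt\mu\,g_0+\sqrt{1-\mu}\max_{1\le h\le k}g_h$, where the $g_h$ are independent standard normals. Thus, with probability $1-o(1)$, the maximum is at least
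\[
z=(1-\mu)\sqrt{2\log k}-(\log N)^{1/4}.
\]

Let $\Prob_{\xx}$ be the law of $\yy$ given $\xx$, and let $\Prob_{\xx,h}$ be its law when entry $i_h$ is set to zero. Then $d\Prob_{\xx,h}/d\Prob_{\xx}=\exp(a_h\zeta_h-a_h^2/2)$. Given the other entries, $\Prob_{\xx,h}$ does not depend on $i_h$, which is uniform over $N-K+1$ positions. So the average of $\Prob_{\xx,h}(\widehat S=S)$ over $\xx$ is at most $1/(N-K+1)$. Change measure on each event $\{\zeta_h\ge z\}$, and use the convexity of $a^2/2-az$ on $[0,\bar a]$. This gives
\[
\Prob(\widehat S=S)\le o(1)+\frac{k}{N-K+1}\max\{1,\ e^{\bar a^2/2-\bar az}\}.
\]
Finally,
\[
\log k+\frac{\bar a^2}2-\bar az=\frac{(\bar a-\sqrt{2\log k})^2}{2}+o(\log N)\le\big(\max\{\omega,1-\omega\}^2+o(1)\big)\log N .
\]
Since $\max\{\omega,1-\omega\}<1$ and $K/N\to0$, the success probability tends to zero. \hfill$\blacksquare$

\end{document}
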